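# Generic Identification and Robust Estimation in Varying-Coefficient Additive Models Without a Joint Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of varying-coefficient additive models usually assumes that time and the covariates have a joint density. This fails when they obey an identity such as period = cohort + age, and the ordinary additive model can then be unidentified. We assume only that each variable is supported on a compact interval and that each *pair* of variables has a density. We prove that almost every varying-coefficient additive model is then identified, among square-integrable competitors, if and only if no covariate shares a nonconstant function with time. "Almost every" refers to any Gaussian prior with full support. The design is fixed, and may lie on a two-dimensional surface however many covariates there are. For the age–period–cohort design, with continuously differentiable components and nonvanishing coefficients, we list exactly the local obstructions to identification. Under further integrability, eigenvalue and loss conditions, a robust M-estimator recovers all components at the univariate rate.

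**Key words and phrases:** Age–period–cohort model, concurvity, generic identifiability, M-estimator, singular design, varying-coefficient additive model.

## 1. Introduction

Longitudinal and functional studies follow a response and several covariates over time. These covariates are often tied together exactly. Current age is age at entry plus follow-up time, and body mass index is a function of height and weight. Many covariate curves may also be driven by a few subject-level scores. In all these cases the design lies on a set of lower dimension.

Structured nonparametric models for such data include the additive model (AM) and the time-varying AM of Zhang, Park and Wang (2013). Between the two lies the varying-coefficient additive model (VCAM) of Zhang and Wang (2015),

$$m(t,\mathbf x)=\alpha_0(t)+\sum_{k=1}^p\alpha_k(t)\beta_k(x_k).\tag{1.1}$$

Hu, Huang and You (2019) studied it for locally stationary series. Hu, Huang and You (2021) allowed the covariates of longitudinal data to be smooth processes, and developed robust spline estimators for sparse and dense sampling. They require the joint density of the observation time $T$ and all $p$ covariates to be bounded away from zero and infinity.

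This requirement excludes *concurvity* (Buja, Hastie and Tibshirani (1989)), that is, a nontrivial identity $\sum_kh_k(X_k)=h_0(T)$. Under concurvity, neither the AM nor the time-varying AM is identified at any parameter value. The first step of the Hu–Huang–You estimator fits a time-varying AM, so it has no well-defined target.

Here we show that the VCAM behaves differently from both of these models.

1. If every pair of variables has a density, then almost every VCAM is identified exactly when no covariate shares a nonconstant function with time (Theorem 1). No condition involves three or more variables. For generic components, concurvity matters only among terms whose coefficients are prescribed, such as purely additive terms (Theorem 2).
2. In the age–period–cohort design, with $C^1$ components and nonvanishing coefficients, the local obstructions to identification are exactly four explicit families (Theorem 3).
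3. Under pairwise integrability and eigenvalue conditions, identification at a generic parameter is Lipschitz stable (Theorem 4). For suitable Lipschitz losses, an M-estimator then attains univariate rates without moment assumptions (Theorem 5).

In the age–period–cohort design, (1.1) is the continuous version of the mortality model of Renshaw and Haberman (2006). Hunt and Villegas (2015) showed that a linear period index destroys identification, and linked this to the slow convergence of fitting algorithms; see also Guo and Li (2023). Hunt and Blake (2020) study invariant transformations of related models, and Beutner, Reese and Urbain (2017) treat the indices as latent processes. We know of no earlier complete list of local obstructions.

Generic identifiability is familiar in finite dimensions (Allman, Matias and Rhodes (2009)). In infinite dimensions, Chen et al. (2014) show that generic conditional expectation operators are injective. Our design is not generic, and only the regression function is. We borrow the use of compact pairwise conditional expectations from Breiman and Friedman (1985) and Mammen, Linton and Nielsen (1999). There, compactness controls a linear equation with known coefficients. The new step is to control all unknown coefficient functions at once: the functions of $X_k$ that can enter any finite-rank identity form, locally, only countably many finite-dimensional families.

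Section 2 sets out the model and the estimator. Sections 3 and 4 give the identification and asymptotic results, and Section 5 concludes. The assumptions are listed in Appendix A, and all proofs are in Appendix B.

## 2. Model and Estimation Method

### 2.1. Model assumptions

Let $\mathbf X(t)$ be the covariate process and $T\in[0,1]$ the observation time. Write $X_0=T$, $X_k=X_k(T)$ and $Z=(X_0,\dots,X_p)$. The *design* is the law $P$ of $Z$. Its marginals $P_k$ are supported on compact intervals $S_k$, with $S_0=[0,1]$.

We allow each term to have any fixed rank $R_k\ge1$:

$$m_\theta(z)=\alpha_0(t)+\sum_{k=1}^p\alpha_k(t)^\tau\beta_k(x_k),\qquad \alpha_k(t),\ \beta_k(x_k)\in\mathbb R^{R_k},$$

where $\tau$ denotes transposition. A *parameter* $\theta$ is a list of continuous components. It is *nondegenerate* if $u^\tau\alpha_k(T)\ne0$ almost surely for every $k\ge1$ and $u\neq0$. When $R_k=1$, this permits a nonzero constant $\alpha_k$.

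A *competitor* is a list $\tilde\theta$ of square-integrable components, of the same ranks, with $m_{\tilde\theta}(Z)=m_\theta(Z)$ almost surely. The $k$th term is *identified* if every competitor satisfies

$$\tilde\alpha_k=\Gamma_k\alpha_k,\qquad \beta_k=\Gamma_k^\tau\tilde\beta_k+\text{constant}\tag{2.1}$$

almost surely, for some invertible matrix $\Gamma_k$. This is the unavoidable ambiguity of scale and location. We call $\alpha_k$ identified if the first equation always holds, and $\theta$ identified if all its terms are.

The derivative of $m_\theta$ in a square-integrable direction $d=(a_0,a_1,b_1,\dots,a_p,b_p)$ is

$$L_\theta d=a_0(T)+\sum_{k=1}^p\{\alpha_k(T)^\tau b_k(X_k)+a_k(T)^\tau\beta_k(X_k)\}.$$

We call $\theta$ *identified to first order* if $L_\theta d=0$ implies that $a_k=\Gamma_k\alpha_k$ and $b_k+\Gamma_k^\tau\beta_k$ is constant, for some matrices $\Gamma_k$. A parameter identified in both senses is *regular*.

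A subset of a separable Banach space is *null* if it has outer measure zero under every Gaussian measure with full support (Phelps (1978)). "Almost every" refers to this notion. Such measures include priors with analytic sample paths, so the results do not rely on roughness.

Two singular designs serve as examples.

**Design 1 (age–period–cohort).** The covariate $X_2$ is time invariant, and $X_1(t)=X_2+t$. The density of $(T,X_2)$ is bounded away from zero and infinity on the rectangle $S_0\times S_2$.

**Design 2 (one score).** Let $\xi$ and $T$ be independent and uniform on $[0,1]$. Let $X_k(t)$ be the distance from $\xi+kt$ to the nearest integer. The variables $X_0,\dots,X_p$ are pairwise independent, yet $Z$ lies on a surface. For $p\ge3$ the time-varying AM is unidentified, because $\cos2\pi X_1+\cos2\pi X_3=2\cos(2\pi T)\cos2\pi X_2$.

### 2.2. M-estimation method

For estimation we take $R_k=1$ and observe

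$$y_{ij}=m_\theta(z_{ij})+U_i(t_{ij})+e_{ij},\qquad z_{ij}=(t_{ij},\mathbf X_i(t_{ij})),$$

for $i\le n$ and $j\le n_i$. The $n_i$ are nonrandom. The $\mathbf X_i$, $U_i$, $t_{ij}$ and $e_{ij}$ are mutually independent copies of $\mathbf X$, $U$, $T$ and $e$, and both processes are jointly measurable. Put $\varepsilon=U(T)+e$.

Fix an integer $r\ge2$, a constant $C_0$, and intervals $J_k\subset S_k$. Let $\Theta$ consist of the parameters whose components have Sobolev $H^r$ norm at most $C_0$ and satisfy

$$\int_{J_0}\alpha_k=1,\qquad\int_{J_k}\beta_k=0\qquad(k\ge1).$$

This set is compact in the supremum norm. Given a loss $\rho$, define

$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\ \sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\rho\{y_{ij}-m_\vartheta(z_{ij})\}.\tag{2.2}$$

The weights are those of Hu, Huang and You (2021), but the product structure is imposed from the start.

## 3. Identification Results

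### 3.1. General designs

Assumption A1 says that each pair of coordinates of $Z$ has a density. Assumption A2 says that no nonconstant function of a single covariate is a function of $T$.

**Theorem 1.** *Suppose that A1 holds, and fix any $p$ and $R_1,\dots,R_p$. If A2 holds, then almost every parameter is nondegenerate and regular. If A2 fails, then no nondegenerate parameter is identified.*

Thus, under A1, the full model is generically identified exactly when each of its one-covariate submodels is. The next theorem separates the roles of the two kinds of component.

**Theorem 2.** *Suppose that A1 and A2 hold. There are null sets $\mathcal N_k\subset C(S_k)^{R_k}$, depending only on $P$ and $R_k$, such that the following hold for nondegenerate parameters.*

*(i) If $\beta_k\notin\mathcal N_k$, then $\alpha_k$ is identified, whatever the other components are.*

*(ii) Prescribe $\alpha_j$ for $j$ in a set $\mathcal A\subset\{1,\dots,p\}$. For almost every choice of the other coefficient functions, and whenever $\beta_k\notin\mathcal N_k$ for all $k$, every term outside $\mathcal A$ is identified. Moreover, $\theta$ is regular if*

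$$\sum_{j\in\mathcal A}\alpha_j(T)^\tau c_j(X_j)\ \text{ is a function of }T\tag{3.1}$$

*has only constant square-integrable solutions $c_j$. Otherwise $\theta$ is not identified.*

**Remark 1.** Hu, Huang and You (2021) ask which terms reduce to additive terms. By (i), this question remains well posed under concurvity for almost every $\beta_k$. Taking $R_j=1$ and $\alpha_j\equiv1$ in (ii) shows that, generically, only concurvity among the additive terms does harm.

**Remark 2.** Pairwise densities cannot simply be dropped. If $X_1=X_2$, then $\alpha_1\beta_1+\alpha_2\beta_2=\alpha_1(\beta_1+\beta_2)+(\alpha_2-\alpha_1)\beta_2$.

### 3.2. The age–period–cohort design

Consider Design 1 with $R_1=R_2=1$. Suppose that the components are $C^1$ and that $\alpha_1,\alpha_2$ have no zeros. Write $c$ for the value of $X_2$, and put

$$x=c+t,\qquad f=\beta_1',\qquad g=\beta_2',\qquad w=\alpha_1/\alpha_2.$$

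Functions have *joint order $q$* if they solve a common homogeneous linear differential equation of order $q$ with constant real coefficients. Such functions are extended to $\mathbb R$ as solutions. Order 1 means a multiple of an exponential, constants included. Let $\sigma_tf=f(\cdot+t)$, let $W$ be the Wronskian at zero, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$.

We call $\theta$ *exceptional* on an open rectangle of values $(t,c)$ if one of the following holds there, with nonvanishing denominators.

- **(E1)** One of $f$, $g$ and $w$ has order 1.
- **(E2)** One of the pairs $\{f,g\}$, $\{f,w(-\,\cdot)\}$ and $\{g,1/w\}$ has joint order 2.
- **(E3)** For some $\tilde f,\tilde g$, the functions $f,g,\tilde f,\tilde g$ have joint order 3, and
$$w(t)=-W(g,\sigma_t\tilde f,\tilde g)\big/W(\sigma_tf,\sigma_t\tilde f,\tilde g).$$
- **(E4)** For some real $2\times2$ matrices $A,B,\Sigma$ and vectors $u,v$ with $H(x,c):=(e^{Ax}u)^\tau\Sigma e^{Bc}v\not\equiv0$,
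$$f(x)=(e^{Ax}u)^\tau\Sigma e^{Bx}\mathbf e_1,\qquad g(c)=(e^{Ac}\mathbf e_1)^\tau\Sigma e^{Bc}v,\qquad w(t)=-\frac{\mathbf e_1^\tau e^{-Bt}v}{\mathbf e_1^\tau e^{At}u}.$$

**Theorem 3.** *In this setting, the following are equivalent.*

*(a) For every open rectangle in $S_0\times S_2$, the model restricted to that rectangle is identified at $\theta$ among $C^1$ competitors.*

*(b) The parameter $\theta$ is exceptional on no open rectangle.*

In particular, (b) is a checkable sufficient condition for identification on the whole design among $C^1$ competitors.

**Remark 3.** The classical age–period–cohort problem is the case of constant $w$, and the Hunt–Villegas obstruction is that of constant $f$. Both belong to (E1). By (E2), quadratic period and cohort effects are exceptional for all coefficient functions. An identity of type (E4), valid for $x=c+t$, is

$$\cos2t\,\cos x\cos2x-\cos t\,\cos c\cos2c=-\sin2t\,\cos x\sin2x-\sin t\,\sin c\cos2c.$$

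## 4. Asymptotic Results

Let $\|\theta\|^2=\sum_{k\ge0}\mathrm E\alpha_k^2(T)+\sum_{k\ge1}\mathrm E\beta_k^2(X_k)$, and let $\bar N_{\mathrm H}$ be the harmonic mean of the $n_i$. Assumption A3 concerns only marginal and pairwise densities. Assumption A4 consists of the eigenvalue bounds for estimating the coefficient functions, or a single $\beta_k$, when everything else is known.

**Theorem 4.** *Suppose that A1 and A3 hold, and that $\theta\in\Theta$ is regular and satisfies A4. Then there are a constant $C$ and a supremum-norm neighborhood $\mathcal U$ of $\theta$ in $\Theta$ such that*

$$\|\vartheta-\theta'\|\le C\,\|m_\vartheta-m_{\theta'}\|_{L_2(P)}\qquad\text{for all }\theta'\in\mathcal U,\ \vartheta\in\Theta.$$

**Theorem 5.** *Assume the conditions of Theorem 4 and the loss condition M1. The bounds in (i) and (ii) are uniform over the true parameter $\theta'\in\mathcal U$ and over the $n_i$.*

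*(i) $\|\hat\theta-\theta'\|^2=O_p(n^{-2r/(2r+1)})$.*

*(ii) If the path condition A5 and the smoothness condition M2 also hold, then*

$$\|\hat\theta-\theta'\|^2=O_p\{(n\bar N_{\mathrm H})^{-2r/(2r+1)}+n^{-1}\}.$$

*(iii) Let the components of $\theta$ have norms below $C_0$, let the $n_i$ be equal, and let $e$ and $\xi$ be standard normal. If $U\equiv\xi$, no estimator improves on the rate in (ii) uniformly over $\mathcal U$. If some $X_k$ is time invariant and $U=\xi\alpha_k$, no estimator improves on the rate in (i) uniformly over $\mathcal U$.*

The rate in (ii) is the one that Hu, Huang and You (2021) give under a joint density, with the number of knots optimized. Part (iii) shows that it cannot hold uniformly without some condition such as A5.

**Corollary 1.** *In Design 1, let $\theta\in\Theta$ satisfy A4, and let $\alpha_1,\alpha_2$ have no zeros. Suppose that there is no open rectangle on which (E1) or (E2) holds, or on which $f,g$ have joint order 4. Then the conclusion of Theorem 4 holds and, under M1, so does that of Theorem 5(i).*

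## 5. Conclusion

Given pairwise densities and A2, the product form of a VCAM generically resolves exact dependence among the covariates. Under the additional conditions of Section 4, this dependence does not slow the rate of estimation.

The results have several limits. The exceptional parameters are explicit only for Design 1, and that description is local. The constants in Section 4 depend on $\theta$, and the lower bounds concern the total error of all components. Finally, (2.2) is a global minimizer of a nonconvex criterion. We have not provided an efficient algorithm or a limit distribution.

## Appendix A. Assumptions

Below, $\kappa$ and $C$ denote positive constants, and $|I|$ is the Lebesgue measure of a set $I$.

**Assumptions for identification.**

- **(A1)** Each $P_k$ has support $S_k$. Each pair $(X_j,X_k)$, $0\le j<k\le p$, has a Lebesgue density $f_{jk}$. The marginal densities are denoted by $f_k$.
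- **(A2)** For each $k\ge1$, if measurable functions satisfy $u(T)=v(X_k)$ almost surely, then $u(T)$ is almost surely constant.

**Assumptions for estimation.**

- **(A3)** Each $f_k$ is bounded, and is bounded away from zero on $J_k$. Moreover, $\iint f_{jk}^2/(f_jf_k)<\infty$ for $j<k$.
- **(A4)** Almost surely, $\mathrm E\{\alpha_k^2(T)\mid X_k\}\ge\kappa$ for $k\ge1$, and the covariance matrix of $(\beta_1(X_1),\dots,\beta_p(X_p))$ given $T$ has eigenvalues at least $\kappa$.
- **(A5)** For $k\ge0$, $P_k(I)\ge\kappa|I|^2$ for all intervals $I\subset S_k$. For $k\ge1$, given the path $\mathbf X$, the variable $X_k(T)$ has a density $\Lambda_k$ with respect to $P_k$, and $\mathrm E\int\Lambda_k^2\,dP_k<\infty$.

**Assumptions on the loss.**

- **(M1)** The function $\rho$ is Lipschitz, and $\mathrm E\{\rho(\varepsilon-v)-\rho(\varepsilon)\mid T\}\ge\kappa v^2$ for $|v|\le2\sup_{\vartheta\in\Theta}\|m_\vartheta\|_\infty$.
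- **(M2)** The function $\bar\rho(u)=\mathrm E\{\rho(u+e)-\rho(e)\}$ has a Lipschitz derivative.

**Remark 4.** Assumption A2 holds if each $f_{0k}$ is positive on a connected open set of full probability. Design 2 satisfies A1–A3 and A5. Design 1 satisfies A1–A3 when $J_1$ is interior, because its pair densities are bounded and each pair has a marginal density bounded below.

The first half of A4 holds if $\alpha_k$ has no zeros. The second half holds for almost every $\beta\in\prod_kH^r(S_k)$ if $\mathbf X$ is mean-square Lipschitz and every $X_k(t)$ has infinite support. To see this, apply Lemma 3 below to the maps $\beta\mapsto\sum_ku_k\{\beta_k(X_k(t))-\mathrm E\beta_k(X_k(t))\}$, indexed by $t$ and unit vectors $u$, and use continuity in $t$.

Condition M1 requires neither convexity nor moments. The Huber and absolute losses satisfy M1 and M2 for the errors in Theorem 5(iii).

## Appendix B. Proofs

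### B.1. Three lemmas

The first lemma is a continuous version of deleting the low-degree vertices of a graph.

**Lemma 1.** *Assume A1. Let $I\subset[0,1]$ be a finite union of intervals with rational endpoints, and let $M\in\mathbb N$. There is a Borel set $\Omega\subset\{z:t\in I\}$ such that the restriction $Q=Q_{I,M}$ of $P$ to $\Omega$ has the following properties.*

- *Its pair densities satisfy $q_{jk}\le M$.*
- *Its marginal densities satisfy $q_k\ge1/M$ on $D_k=\{q_k>0\}$.*
- *$P(T\in I,\ Z\notin\Omega)\le\epsilon_M$, where $\epsilon_M\to0$ does not depend on $I$.*

*Proof.* Start from the set where $t\in I$ and all $f_{jk}(x_j,x_k)\le M$. Its pair densities, and those of its subsets, are at most $M$.

Cycle through $k=0,\dots,p$ indefinitely. At each step, delete the points whose $k$th coordinate has current marginal density below $1/M$. A value of a coordinate loses mass in this way only once, so the total mass deleted is at most $\sum_k|S_k|/M$.

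Let $\Omega$ be the remaining set. The marginal densities decrease almost everywhere to $q_k$, which is zero at deleted values and at least $1/M$ elsewhere. Take $\epsilon_M=P\{\max_{j<k} f_{jk}(X_j,X_k)>M\}+\sum_k|S_k|/M$. ∎

We call the nonzero measures $Q_{I,M}$ *cores*. There are countably many. For a core $Q$ with marginals $Q_k$, any $\zeta\in L_2(Q)$ and $j\ne k$,

$$d\mapsto\mathrm E_Q\{\zeta\,d(X_k)\mid X_j\}\ \text{ is compact from }L_2(Q_k)\text{ to }L_2(Q_j).\tag{B.1}$$

Indeed, its kernel is $\mathrm E_Q(\zeta\mid x_j,x_k)\,q_{jk}/(q_jq_k)$, whose squared $L_2(Q_j\otimes Q_k)$ norm is at most $M^3\|\zeta\|^2$.

Fix a core and positive integers $\mathbf s=(s_1,\dots,s_p)$. Measurable functions $a_k:[0,1]\to\mathbb R^{s_k}$ are *admissible* if $|a_k|\le1$ and

$$|\{t\in D_0:u^\tau a_k(t)=0\}|<1/(2M^2)\qquad\text{for all }k\text{ and }u\ne0.$$

Let $\mathcal R$ be the set of pairs $(a,b)$, with $a$ admissible and $b\in\prod_kL_2(Q_k)^{s_k}$, for which $\sum_ka_k(T)^\tau b_k(X_k)$ is $Q$-almost everywhere a function of $T$. Let $\mathcal B(Q,\mathbf s)$ be the set of all $b$ that occur in such pairs.

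Call a set *thin* if it is a countable union of Lipschitz images of bounded subsets of Euclidean spaces. The next lemma is the main step.

**Lemma 2.** *The set $\mathcal B(Q,\mathbf s)$ is thin.*

*Proof.* Let $\pi_N$ project onto the first $N$ vectors of an orthonormal basis of $\prod_kL_2(Q_k)^{s_k}$. We claim that each $(a,b)\in\mathcal R$ has an $N$ such that

$$\|b'-b\|\le N\|\pi_N(b'-b)\|\quad\text{whenever }(a',b')\in\mathcal R\text{ and }\|a'-a\|_{L_2[0,1]}\le1/N.\tag{B.2}$$

The claim suffices, by the usual cone argument (cf. Mattila (1995), Chapter 15). By separability, the pairs for which $N$ works split into countably many groups, each with $a$ ranging over a set of diameter at most $1/N$. Within a group, $b$ is a Lipschitz function of $\pi_Nb$.

Suppose that (B.2) fails for every $N$, and choose violating pairs $(a^N,b^N)$. The unit vectors $d^N=(b^N-b)/\|b^N-b\|$ satisfy $\|\pi_Nd^N\|<1/N$, so they tend weakly to zero. Put

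$$Y_N=\sum_ka_k(T)^\tau d_k^N(X_k),\qquad \tilde Y_N=\sum_ka_k^N(T)^\tau d_k^N(X_k).$$

Since $q_{0k}\le M^2q_k$,

$$\|Y_N-\tilde Y_N\|\le M\sum_k\|a_k^N-a_k\|_{L_2[0,1]}\to0.$$

*The norms $\|Y_N\|$ stay away from zero.* By admissibility and compactness of the sphere, there is $\eta>0$ with $|\{t\in D_0:|u^\tau a_k(t)|\le\eta\}|\le1/(2M^2)$ for all $k$ and unit $u$. Hence, for almost every $x\in D_k$,

$$\int\{u^\tau a_k(t)\}^2q_{0k}(t,x)\,dt\ \ge\ \eta^2\Big\{q_k(x)-\frac1{2M}\Big\}\ \ge\ \frac{\eta^2}2q_k(x).$$

The diagonal terms of $\|Y_N\|^2$ therefore sum to at least $\eta^2/2$. The cross terms tend to zero by (B.1).

*The norms $\|\tilde Y_N\|$ tend to zero.* Because $(a^N,b^N)\in\mathcal R$, the variable $\tilde Y_N$ is a linear combination of $1$ and the coordinates of the fixed vectors $b_k(X_k)$, with coefficients depending on $T$. Apply the Gram–Schmidt procedure to these finitely many variables, conditionally on $T$. This gives conditionally orthogonal $\zeta_l$, not depending on $N$, with $\mathrm E_Q(\zeta_l^2\mid T)\in\{0,1\}$. Then

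$$\|\tilde Y_N\|^2=\sum_l\|\mathrm E_Q(\zeta_l\tilde Y_N\mid T)\|^2=\sum_l\|\mathrm E_Q(\zeta_lY_N\mid T)\|^2+o(1),$$

which tends to zero by (B.1). This contradiction proves the claim. ∎

**Lemma 3.** *Let $A_\lambda$ be bounded operators from a separable Banach space to a Hilbert space. Suppose that $\lambda\mapsto(A_\lambda,y_\lambda)$ is Lipschitz on a bounded set $\Lambda\subset\mathbb R^N$. Then*

$$\{v:\ A_\lambda v=y_\lambda\text{ for some }\lambda\text{ at which }A_\lambda\text{ has infinite rank}\}$$

*is null.*

*Proof.* By extension, we may take $\Lambda$ compact. Let $\mu$ be Gaussian with full support. Its Cameron–Martin space is dense. For any finite-dimensional subspace $F$ of that space, $\mu$ is the law of a sum of two independent vectors, one of which has a density on $F$ (Bogachev (1998), Chapter 3).

If $A_{\lambda_0}$ has infinite rank, choose such an $F$ of dimension $N+1$ on which it is injective. For $\lambda$ in a compact neighborhood $\Lambda_0$ of $\lambda_0$, we have $\|A_\lambda u\|\ge\kappa\|u\|$ on $F$. The set $K=\{v:A_\lambda v=y_\lambda\text{ for some }\lambda\in\Lambda_0\}$ is closed.

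For fixed $v$, the equation $A_\lambda(v+u)=y_\lambda$ has at most one solution $u\in F$. Where it exists, this solution is bounded and Lipschitz in $\lambda$. Thus $\{u\in F:v+u\in K\}$ is a Lipschitz image of a subset of $\mathbb R^N$, and has measure zero in $F$. Fubini's theorem gives $\mu(K)=0$. Countably many neighborhoods $\Lambda_0$ suffice. ∎

### B.2. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* For a core $Q$, let $\mathcal E_k(Q)$ consist of the functions $u^\tau b_k$, over all $\mathbf s$, $b\in\mathcal B(Q,\mathbf s)$ and $u\in\mathbb R^{s_k}$. It is thin by Lemma 2.

Put $\beta$ in $\mathcal N_k$ if there are $u\ne0$ and cores $Q,Q'$ with $|D_k\cap D_k'|>0$ such that

$$u^\tau\beta=\varphi+\varphi'\ \text{ a.e. on }D_k\cap D_k',\qquad\text{for some }\varphi\in\mathcal E_k(Q),\ \varphi'\in\mathcal E_k(Q').$$

The map $\beta\mapsto u^\tau\beta\in L_2(D_k\cap D_k')$ has infinite rank, so $\mathcal N_k$ is null by Lemma 3.

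Both kinds of identification concern a relation

$$a_0(T)+\sum_{j=1}^p\{\alpha_j(T)^\tau b_j(X_j)+a_j(T)^\tau\bar b_j(X_j)\}=0.\tag{B.3}$$

For a competitor, $(b_j,a_j,\bar b_j)=(\beta_j,-\tilde\alpha_j,\tilde\beta_j)$. For the equation $L_\theta d=0$, we have $\bar b_j=\beta_j$. Stack $\gamma_j=(\alpha_j^\tau,a_j^\tau)^\tau$ and $\psi_j=(b_j^\tau,\bar b_j^\tau)^\tau$. In either case, one of the two blocks of $\psi_j$ is $\beta_j$.

*Step 1: partition time.* Call a Borel set $E$ with $P_0(E)>0$ a *cell* if there are subspaces $V_j(E)\subset\mathbb R^{2R_j}$ with two properties on $\{T\in E\}$:

- $\gamma_j(T)\in V_j(E)$ almost surely;
- $v^\tau\gamma_j(T)\ne0$ almost surely, for each nonzero $v\in V_j(E)$.

Every set of positive probability contains a cell. To find one, minimize $\sum_j\dim V_j$ over its subsets of positive probability and subspaces with the first property. By exhaustion, countably many disjoint cells cover almost all times. By nondegeneracy, $V_j(E)$ projects onto the first block $\mathbb R^{R_j}$.

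*Step 2: pass to cores.* Given a cell $E$ and a large $M$, choose $I$ with $|I\triangle E|<1/(2M^2)$, and let $Q=Q_{I,M}$. Express each $\gamma_j$ in an orthonormal basis of $V_j(E)$, and multiply (B.3) by $1_E(T)/\{1+\sum_j|\gamma_j(T)|\}$. The resulting coefficients are admissible. Therefore

$$v^\tau\psi_k\in\mathcal E_k(Q)\qquad\text{for all }v\in V_k(E).\tag{B.4}$$

Moreover, $P(T\in E,\ X_k\notin D_k)\le\epsilon_M+P_0(E\setminus I)\to0$ as $M\to\infty$.

*Step 3: identify $\alpha_k$.* Let $\beta_k\notin\mathcal N_k$. Take cells $E,E'$, possibly equal, for which the laws of $X_k$ given $T\in E$ and given $T\in E'$ are not mutually singular. For large $M$, their cores satisfy $|D_k\cap D_k'|>0$.

By (B.4) and the definition of $\mathcal N_k$, the space $V_k(E)+V_k(E')$ contains no nonzero vector supported on the block of $\beta_k$. Its dimension is therefore at most $R_k$. Each summand projects onto the first block, so the two summands coincide and form the graph of a matrix.

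Thus $a_k(T)=\Gamma(T)\alpha_k(T)$, with $\Gamma$ constant on cells. The laws of $X_k$ on the countably many level sets of $\Gamma$ are mutually singular, so $\Gamma(T)$ is a function of $X_k$. By A2 it equals a constant $\Gamma_k$.

For a competitor, $\beta_k$ is the first block. The graph then contains no vector $(u,0)$ with $u\neq0$, so $\Gamma_k$ is invertible. This proves (i).

*Step 4: identify $\beta_k$.* Now let $\beta_j\notin\mathcal N_j$ for all $j$, and set $c_j=b_j+\Gamma_j^\tau\bar b_j$. By (B.3), $\sum_j\alpha_j(T)^\tau c_j(X_j)$ is a function of $T$.

Suppose that $c_k$ is nonconstant for some $k\notin\mathcal A$. By A2, $c_k(X_k)$ is not a function of $T$. The same is true under some core $Q=Q_{[0,1],M}$, since otherwise $c_k(X_k)$ would be a limit in probability of functions of $T$.

A multiple of $\alpha$ is admissible, so $c\in\mathcal B(Q,(R_1,\dots,R_p))$. With $c_j^\circ=c_j(X_j)-\mathrm E_Q\{c_j(X_j)\mid T\}$, we obtain

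$$\sum_{j\notin\mathcal A}\alpha_j(T)^\tau c_j^\circ=-\sum_{j\in\mathcal A}\alpha_j(T)^\tau c_j^\circ\qquad\text{in }L_2(Q).$$

Read this as an equation $A_cv=y_c$ for $v=(\alpha_j)_{j\notin\mathcal A}$. Both $A_c$ and $y_c$ are Lipschitz in $c$. The range of $A_c$ contains every polynomial in $T$ times a nonzero coordinate of $c_k^\circ$, so its rank is infinite. By Lemmas 2 and 3, $v$ lies in a null set that does not depend on $\beta$.

Outside that null set, $c_k$ is constant for every $k\notin\mathcal A$, which gives (2.1) for these terms. The remaining $c_j$ solve (3.1). If they must be constant, $\theta$ is regular. If (3.1) has a nonconstant solution, adding it to $(\beta_j)_{j\in\mathcal A}$ and adjusting $\alpha_0$ gives a competitor that violates (2.1). ∎

*Proof of Theorem 1.* Under a Gaussian measure with full support, the matrix $(\alpha_k(t_1),\dots,\alpha_k(t_{R_k}))$ is almost surely nonsingular for any distinct $t_l$. By Fubini's theorem, almost every parameter is nondegenerate. Now apply Theorem 2(ii) with $\mathcal A=\emptyset$.

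If A2 fails, there is a bounded nonconstant $u(T)=v(X_k)$. Add $v$ to the first coordinate of $\beta_k$, and subtract $u$ times the first coordinate of $\alpha_k$ from $\alpha_0$. For a nondegenerate parameter, this competitor violates (2.1). ∎

### B.3. Proof of Theorem 3

We use a classical fact about the Levi-Civita functional equation; see Anselone and Korevaar (1964), and Shulman (2011) for extensions related to (B.5) below.

Suppose that the translates of finitely many continuous functions, by shifts in an open interval, span a $q$-dimensional space $V$ of functions on an open interval. Then $V$ is the solution space of a constant-coefficient equation of order $q$. Indeed, the integrals of the translates against smooth compactly supported weights span $V$, and their derivatives have the same form. Hence differentiation acts on $V$, and its characteristic polynomial gives the equation.

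**(b) implies (a).** Take a $C^1$ relation (B.3) on an open rectangle, and differentiate in $c$:

$$h(t,c):=\alpha_1(t)F_1(x)+a_1(t)F_2(x)=-\alpha_2(t)G_1(c)-a_2(t)G_2(c).\tag{B.5}$$

For a competitor, $(F_1,G_1)=(f,g)$. For a first-order relation, needed in Corollary 1, $(F_2,G_2)=(f,g)$.

Suppose first that $h\equiv0$. Since (E1) fails, for every $t$ there is an $x$ in the rectangle with $f(x)\ne0$. There $F_2(x)\ne0$, since otherwise $F_1(x)$ would vanish too. So $a_1/\alpha_1=-F_1(x)/F_2(x)$ near $t$. Hence $a_1/\alpha_1$ is a constant $\Gamma_1$, and $F_1+\Gamma_1F_2=0$. For a competitor, $\Gamma_1\ne0$ because $f\not\equiv0$. The second term is treated in the same way, and the relation is trivial.

Suppose now that $h\not\equiv0$, and restrict to an open set where $h\ne0$. Call $h$ *$c$-simple* if $h=\mu(t)\phi(c)$, and *$x$-simple* if $h=\nu(t)\chi(x)$. After shrinking the set, each property holds either throughout it or on no open subset.

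If $h$ is $c$-simple, then locally either $g$ is a multiple of $\phi$, or $\alpha_2$ is a multiple of $\mu$. The two cases correspond to $G_1,G_2$ being dependent or independent. Likewise, if $h$ is $x$-simple, then $f\propto\chi$ or $\alpha_1\propto\nu$.

*Case 1: $h$ is simple in both senses.* The translates of $\chi$ span a line. Thus $\chi$, $\phi$ and $\mu/\nu$ have order 1, and the alternatives above give (E1).

*Case 2: $h$ is $c$-simple only.* The functions $\phi(\cdot-t)$ span the plane $V=\operatorname{span}(F_1,F_2)$. Hence $f$ and $\phi$ have joint order 2. If $g\propto\phi$, then (E2) holds. Otherwise $\alpha_2\propto\mu$, so $w(t)$ is a constant times the $F_1$-coordinate of $\phi(\cdot-t)$. Then $w(-\,\cdot)$ solves the same equation, and (E2) holds again. The case where $h$ is $x$-simple only is symmetric, and gives the pair $\{f,g\}$ or $\{g,1/w\}$.

*Case 3: $h$ is simple in neither sense.* Fix a point $(x_0,c_0)$ of the set. For $s$ near $x_0$ and $s'$ near $c_0$, define planes of functions on a small interval around zero:

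$$\mathcal F_s=\operatorname{span}(\sigma_sF_1,\sigma_sF_2),\qquad\mathcal G_{s'}=\operatorname{span}(\sigma_{s'}G_1,\sigma_{s'}G_2).$$

Both contain $h_{s,s'}=h(s-s',s'+\cdot)$. These functions span $\mathcal G_{s'}$ as $s$ runs over any interval. They span $\mathcal F_s$ as $s'$ runs over any interval.

Choose $s_1,s_2$ with $h_{s_1,c_0}$ and $h_{s_2,c_0}$ independent. By continuity, $\mathcal G_{s'}\subset V:=\mathcal F_{s_1}+\mathcal F_{s_2}$ for $s'$ near $c_0$. Consequently every $\mathcal F_s$ lies in $V$, and each of the two families spans $V$. So $V$ is a solution space of dimension 2, 3 or 4, and the $F_i,G_i$ agree locally with members of $V$. In particular, $f$ and $g$ have joint order 4. Dimension 2 gives (E2). For the other dimensions we need only treat a competitor.

Let $\dim V=3$. Taking the Wronskian of (B.5) with $\sigma_tF_2$ and $G_2$ gives

$$w(t)\,W(\sigma_tf,\sigma_tF_2,G_2)=-W(g,\sigma_tF_2,G_2).$$

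If the Wronskian on the left vanishes, then $\operatorname{span}(\sigma_tF_1,\sigma_tF_2)$ contains both $G_2$ and $h(t,\cdot)$. Since $\alpha_2\ne0$, it then equals $\operatorname{span}(G_1,G_2)$. This cannot hold on an interval of $t$, because $\dim V=3$. Thus (E3) holds on a smaller rectangle.

Let $\dim V=4$. We use the classical description of the two rulings of a quadric. The planes $\mathcal F_{s_1}$ and $\mathcal F_{s_2}$ are complementary. By analyticity, three of the planes $\mathcal F_s$ are pairwise complementary. Writing the third as the graph of an isomorphism between the other two identifies $V$ with $\mathbb R^2\otimes\mathbb R^2$, so that all three have the form $u\otimes\mathbb R^2$.

A plane that meets three distinct planes of this form nontrivially has the form $\mathbb R^2\otimes v$, and vice versa. Hence the $\mathcal G_{s'}$ have the second form. They vary continuously and span $V$, so at least three are distinct. Therefore all the $\mathcal F_s$ have the first form.

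A small shift $\sigma_t$ maps three planes of the first form to three others. After composition with a matrix acting on the first factor, it fixes all three, and so acts on the second factor only. Thus $\sigma_t$ lies in the group of tensor products of invertible matrices. Its generator has the form $A\otimes I+I\otimes B$, and $\sigma_t=e^{At}\otimes e^{Bt}$.

Choose bases so that $F_i=u\otimes\mathbf e_i$ and $G_i=\mathbf e_i\otimes v$. Let $\Sigma$ be the matrix of evaluation at zero. Equation (B.5) becomes

$$h(t,\cdot)=e^{At}u\otimes e^{Bt}(\alpha_1,a_1)^\tau=-(\alpha_2,a_2)^\tau\otimes v.$$

Hence $(\alpha_1,a_1)^\tau=\mu(t)e^{-Bt}v$ and $(\alpha_2,a_2)^\tau=-\mu(t)e^{At}u$ for a scalar $\mu(t)$, and $h=\mu H$. This is (E4).

**(a) implies (b).** Suppose that $\theta$ is exceptional on a rectangle. If $f$ or $g$ vanishes identically there, its coefficient function is not identified.

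Otherwise, it suffices to find $h\not\equiv0$ on a subrectangle such that

$$\alpha_1f-h=\tilde\alpha_1(t)\tilde f(x),\qquad\alpha_2g+h=\tilde\alpha_2(t)\tilde g(c),$$

with $\tilde\alpha_k\in C^1$ and $\tilde f,\tilde g$ continuous. Integrating in $c$ then gives a competitor, and (2.1) would force $h=0$.

- Under (E1), take $h=\alpha_2e^{\lambda c}$ if $f\propto e^{\lambda x}$. Take $h=\alpha_1e^{\lambda x}$ if $g\propto e^{\lambda c}$ or $w\propto e^{-\lambda t}$.
- Under (E2) for $\{f,g\}$, we may assume that (E1) fails. Choose a solution $\tilde g$ independent of $g$. On a subinterval, $\tilde g$ and $\sigma_tf$ form a basis of the solution space. Write $\alpha_2g=\tilde\alpha_2\tilde g-\mu\,\sigma_tf$, and take $h=\mu(t)f(x)$.
- Under (E2) for $\{f,w(-\,\cdot)\}$, choose $x_0$ with $f(x_0)\ne0$. Put $\phi(y)=f(x_0)w(x_0-y)$ and $h=\alpha_2(t)\phi(c)$. The solutions $w(t)f-\phi(\cdot-t)$ all vanish at $x_0$, so they are multiples of a single $\tilde f$. The third pair is symmetric.
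- Under (E3), $w\,\sigma_tf+g=\mu_1\sigma_t\tilde f+\mu_2\tilde g$ with smooth $\mu_i(t)$. Take $h=\alpha_1f-\alpha_2\mu_1\tilde f$, which is nonzero because $f,\tilde f$ are independent.
- Under (E4), take $h=-\alpha_2(t)H(x,c)/\mathbf e_1^\tau e^{At}u$. Expanding $e^{-Bt}v$ in $H(x,x-t)$, and $e^{At}u$ in $H(c+t,c)$, along $\mathbf e_1,\mathbf e_2$ gives the two required forms. ∎

### B.4. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* By A3, the directions with $\int_{J_0}a_k=\int_{J_k}b_k=0$ for $k\ge1$ form a closed subspace. By first-order identification, $L_\theta$ is injective on it. We claim that $\|L_\theta d\|\ge\kappa\|d\|$ there.

If not, there are unit vectors $d^N$ with $L_\theta d^N\to0$. By injectivity they tend weakly to zero. Split $L_\theta d^N$ into the piece $a_0^N+\sum_ka_k^N\beta_k$ and the $p$ pieces $\alpha_kb_k^N$. By A4 and boundedness of the $\beta_k$, the squared norms of the pieces sum to at least a positive constant. By A3, (B.1) holds under $P$ for bounded $\zeta$, so the cross terms tend to zero. This contradiction proves the claim.

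Since $m_\theta$ is quadratic in $\theta$,

$$m_\vartheta-m_{\theta'}=L_{(\vartheta+\theta')/2}(\vartheta-\theta'),\qquad\|L_{\bar\theta}-L_\theta\|\le C\|\bar\theta-\theta\|_\infty.$$

This proves the inequality when $\vartheta$ and $\theta'$ are both within a small supremum distance $\eta$ of $\theta$.

By identification and normalization, no other member of $\Theta$ has regression function $m_\theta$. By compactness, $\|m_\vartheta-m_\theta\|\ge\eta'>0$ whenever $\|\vartheta-\theta\|_\infty\ge\eta$. Choose $\mathcal U$ within the $\eta$-ball and so small that $\|m_{\theta'}-m_\theta\|\le\eta'/2$ on it. Since $\Theta$ is bounded, the inequality follows for the remaining $\vartheta$. ∎

*Proof of Corollary 1.* The preceding proof uses only identification within $\Theta$ and first-order identification. By Section B.3, the hypotheses force $h\equiv0$, so every $C^1$ relation of either kind is trivial. It remains to show that square-integrable solutions of $L_\theta d=0$ are $C^1$ on the open rectangle.

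By A4 and continuity, $1$, $\beta_1(\cdot+t)$ and $\beta_2$ are linearly independent on $S_2$ for each $t$. Integrating the equation against three suitable smooth test functions of $c$ gives, locally in $t$, an invertible linear system for $(a_0,a_1,a_2)$. Its coefficients and right side are $C^1$, so the $a_k$ are $C^1$.

Consequently $\alpha_1(t)b_1(c+t)+\alpha_2(t)b_2(c)$ agrees almost everywhere with a $C^1$ function. Divide by $\alpha_1(t)$ and integrate against a nonnegative smooth test function of $t$. The $b_1$ term becomes smooth, and $w$ has constant sign, so $b_2$ is $C^1$. Then so is $b_1$. ∎

### B.5. Proof of Theorem 5

Given Theorem 4, the argument uses standard empirical process tools. Let $O_i$ be independent, let $\Phi$ take values in a Hilbert space, and let $\lambda(o,\cdot)$ be 1-Lipschitz and vanish at zero. Symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give, for $\lambda_i(v)=\lambda(O_i,\langle v,\Phi(O_i)\rangle)$ and weights $\omega_i$,

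$$\mathrm E\sup_{\|v\|\le1}\Big|\sum_i\omega_i\{\lambda_i(v)-\mathrm E\lambda_i(v)\}\Big|\le4\Big\{\sum_i\omega_i^2\,\mathrm E\|\Phi(O_i)\|^2\Big\}^{1/2}.\tag{B.6}$$

For $\vartheta\in\Theta$, put

$$d=\vartheta-\theta',\qquad\Delta=m_\vartheta-m_{\theta'}=L_{\theta'}d+\sum_ka_kb_k,\qquad\ell_d=\rho(\varepsilon-\Delta)-\rho(\varepsilon).$$

Given $T$, the error $\varepsilon$ is independent of $Z$. Hence M1 and Theorem 4 give $\mathrm E\ell_d\ge\kappa\|d\|^2$. Let $\mathbb G(d)=\sum_{i,j}\ell_{d,ij}/(nn_i)-\mathrm E\ell_d$. We bound $\mathbb G$ over $\|d\|\le\delta$, where we may assume $\delta\le C$.

*Features.* Give $H^r(S_k)$ the squared norm $\|\cdot\|_{H^r}^2+\delta^{-2}\|\cdot\|_{L_2(P_k)}^2$, and let $K_k$ be its reproducing kernel. Then $K_k(x,x)\le C$. Since $f_k$ is bounded, the $l$th eigenvalue of the $L_2(P_k)$ form on this space is at most $\min(\delta^2,Cl^{-2r})$. Summing over $l$,

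$$\mathrm EK_k(X_k,X_k)\le C\delta^{2-1/r}.$$

The components of $d$ have bounded norms in these spaces. Taking direct sums, with tensor products for the terms $a_kb_k$, we can write $\Delta(z)=\langle v,\Phi(z)\rangle$ with $\|v\|\le1$ and $\mathrm E\|\Phi(Z)\|^2\le C\delta^{2-1/r}$.

*Part (i).* Write $\mathbb G=\mathbb G_1+\mathbb G_2$, where $\mathbb G_2$ is the conditional mean of $\mathbb G$ given all paths $(\mathbf X_i,U_i)$. Given the paths, the observations are independent. The squared weights sum to $1/(n\bar N_{\mathrm H})$, so (B.6) gives

$$\mathrm E\sup|\mathbb G_1|\le C\delta^{1-1/(2r)}(n\bar N_{\mathrm H})^{-1/2}.$$

The process $\mathbb G_2$ is also the conditional mean of the process that uses one observation per subject. Jensen's inequality and (B.6) therefore give $\mathrm E\sup|\mathbb G_2|\le C\delta^{1-1/(2r)}n^{-1/2}$.

Let $\delta_n=n^{-r/(2r+1)}$. If $2^{l-1}\delta_n<\|\hat\theta-\theta'\|\le2^l\delta_n$, then $\sup|\mathbb G|\ge\kappa4^l\delta_n^2$ over that shell. By Markov's inequality this has probability at most $C2^{-l}$. Summing over large $l$ proves (i).

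*Part (ii).* A function in the unit ball of the space above is $C$-Lipschitz. If it reaches the absolute value $s$, then A5 gives $\kappa s^4\le\delta^2$. Hence $K_k(x,x)\le C\delta$ and $\|\Delta\|_\infty\le C\delta^{1/2}$.

The conditional mean of $\ell_d$ is the $P_0$-integral of

$$\bar\rho(U-\Delta)-\bar\rho(U)=-\bar\rho'(U)L_{\theta'}d-\bar\rho'(U)\sum_ka_kb_k+\varrho(U,\Delta).$$

By M2, the remainder $\varrho$ vanishes at $\Delta=0$ and is $C\delta^{1/2}$-Lipschitz in $\Delta$ on this range. The features of the middle term have mean squared norm at most $C\delta^{3-1/r}$. By Jensen's inequality and (B.6), these two terms contribute at most $C\delta^{3/2-1/(2r)}n^{-1/2}\le C\delta n^{-1/2}$ to $\mathrm E\sup|\mathbb G_2|$.

The integral of the first term is a random linear functional of $d$. Its mean squared norm is bounded, because $\bar\rho'$ is bounded and

$$\int|b_k(X_k(t))|\,dP_0(t)\le\|b_k\|_{L_2(P_k)}\|\Lambda_k\|_{L_2(P_k)}.$$

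So it too contributes at most $C\delta n^{-1/2}$. The shell argument, with $\delta_n=(n\bar N_{\mathrm H})^{-r/(2r+1)}+n^{-1/2}$, proves (ii).

*Part (iii).* Let $n_i=n_0$. Take a nonzero smooth $\phi$, supported in $(0,1)$, with integral zero. Perturb one component by $\eta K^{-r}\sum_l\omega_l\phi(Kx-l)$, with $\omega_l\in\{0,1\}$, using only bumps inside its interval $J_k$. For small $\eta$ these parameters lie in $\mathcal U$.

By the Varshamov–Gilbert bound, $e^{\kappa K}$ of them have mutual squared distances of order $\eta^2K^{-2r}$. Suppose that their Kullback–Leibler divergences are at most $N$ times the squared distances. Then Fano's inequality with $K\asymp N^{1/(2r+1)}$ shows that every estimator has squared error of order at least $N^{-2r/(2r+1)}$, with probability bounded away from zero, at one of them (Tsybakov (2009), Section 2.6).

If $U\equiv\xi$, perturb $\alpha_0$. The error covariance dominates the identity, so $N=nn_0$ works. Also, shifting $\alpha_0$ by $n^{-1/2}$ gives divergence at most $1/2$, which yields the term $n^{-1}$.

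If $X_k$ is time invariant and $U=\xi\alpha_k$, perturb $\beta_k$. Given the design points, the data depend on the perturbation only through the $n$ variables $\beta_k(X_{ik})+\xi_i$. So $N=n$ works. ∎
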